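# Inverse Bin-packing against First Fit: Hardness of Approximation for a Fixed Bin Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the inverse bin-packing number problem against an algorithm, a list of items and a number $K$ of bins are given. The item sizes may be raised or lowered, at minimum $L_1$-cost, so that the algorithm uses at most $K$ bins. Against Next Fit the problem is known to be polynomial. We show that against First Fit it is hard to approximate even when the bin capacity is a fixed, large constant. For some $\varepsilon>0$, it is NP-hard to come within $\varepsilon$ times the total item size of the optimum, even if $(1+\varepsilon)K$ bins may be used. In contrast, for a fixed capacity and integer sizes, the problem is polynomial against Best Fit, Worst Fit, First Fit Decreasing, Best Fit Decreasing and an optimal packing algorithm. When the capacity is part of the input, approximating the problem against First Fit within a factor $2^{n^c}$ is NP-hard for every constant $c$.

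Keywords: Inverse Optimization, Bin-Packing Problem, First Fit, Hardness of Approximation, Monotone Expanders

## 1. INTRODUCTION

The bin-packing problem asks for a packing of a list of items into as few bins as possible. In practice the packing is usually produced by a heuristic. Someone who owns only $K$ bins then wants to know how little the items must change for that heuristic to manage with them.

Inverse optimization studies how to modify an instance so that a prescribed solution or value becomes optimal (Ahuja and Orlin, 2001; Heuberger, 2004). Chung and Demange (2008, 2012) replaced optimality by the output of a specified algorithm, for stable sets and traveling salesman tours. Chung (2012) introduced the *inverse bin-packing number problem*, IBPN for short; see also Chung and Park (2015). Given sizes $w\in\{1,\dots,B\}^n$ and $K$ bins of capacity $B$, it asks for a closest vector $w'\in\{1,\dots,B\}^n$ whose items can be packed. We use the $L_1$-norm throughout and write $W=\sum_i w_i$.

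Chung (2012) also defined IBPN against an algorithm, where that algorithm must pack $w'$ into at most $K$ bins, and solved it for Next Fit. That paper views this version as an apparent slackening of IBPN and as a way of approximating it.

We study the version against First Fit, denoted by IBPN$_{FF}$. First Fit puts each item into the earliest bin that has room for it. Let $FF(w')$ be the number of bins it uses, and let $\beta_{FF}$ be the optimal cost. Our main result is the following.

> There are constants $B$ and $\varepsilon>0$ such that, unless P = NP, no polynomial algorithm for capacity $B$ always finds a vector $w'$ with $\|w-w'\|_1\le\beta_{FF}+\varepsilon W$ and $FF(w')\le(1+\varepsilon)K$. This holds even if the algorithm may output real sizes.

For a fixed capacity, IBPN itself is polynomial, and so are its versions against several other classical heuristics (Section 4). Thus, unless P = NP, inverting First Fit is strictly harder than inverting an optimal packing algorithm.

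First Fit is known to behave anomalously when items are changed (Murgolo, 1988), and Anderson *et al.* (1989) simulated circuits by First Fit Decreasing. We know of no earlier hardness result for IBPN$_{FF}$. There are two difficulties. First, with a bounded number of sizes, an item cannot carry the address of a bin, so our gadgets can only make order-preserving connections. We handle this with the monotone expanders of Bourgain and Yehudayoff (2013). Second, the allowed error pays for changing a constant fraction of the items arbitrarily, and one changed item can displace all later ones. We handle this with the synchronization strings of Haeupler and Shahrasbi (2017).

Section 2 proves the main result from a hardness statement for ordered formulas, which Section 3 establishes. Section 4 treats other algorithms and unbounded capacities. Section 5 lists some open questions.

## 2. HARDNESS RESULTS OF IBPN$_{FF}$

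We work with the following gap problem, in which $\varepsilon=1/B$.

**Definition 1: GAP$_B$**

*Instance:* A vector $w\in\{1,\dots,B\}^n$ whose items can be packed into $K$ bins of capacity $B$, and an integer $H\le W$.

*Question:* Given that one of the following holds, which one?

- (Yes) Some $w'\in\{1,\dots,B\}^n$ has $\|w-w'\|_1\le H$ and $FF(w')\le K$.
- (No) Every $w'\in(0,B]^n$ with $\|w-w'\|_1\le H+\varepsilon W$ has $FF(w')>(1+\varepsilon)K$.

**Proposition 1:** *There is a constant $B$ for which GAP$_B$ is NP-hard.*

This implies the statement in the introduction. Since $H\le W$, it also excludes the approximation ratio $1+\varepsilon$.

**Definition 2:** A CNF formula with nonempty clauses is *$k$-ordered* if its variables and its clauses are linearly ordered, every variable occurs with both signs, and the occurrences of literals are partitioned into $k$ classes as follows. Two occurrences of the same class have different variables and different clauses, and the variables are in the same order as the clauses.

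In such a formula, each variable and each clause has at most $k$ occurrences. Let $E$ be the total number of occurrences.

**Proposition 2:** *There are constants $k$ and $\gamma>0$ for which it is NP-hard to distinguish satisfiable $k$-ordered formulas from those in which every assignment violates at least $\gamma E$ clauses.*

The proof is in Section 3. We also use the following result of Haeupler and Shahrasbi (2017, Section 6).

**Fact 1:** *For every $\eta>0$ there are a finite alphabet and an algorithm that, in time polynomial in $N$, outputs a string $a_1\cdots a_N$ over this alphabet with the following property. If $i_1<\dots<i_r$ and $j_1<\dots<j_r$ satisfy $i_t\ne j_t$ and $a_{i_t}=a_{j_t}$ for all $t$, then $r\le\eta N$.*

### The construction

Fix a $k$-ordered formula and integers $\Delta\ge1$ and $U\ge\Delta^2$. Put $s_j=10^{k+2-j}$ for $j=1,\dots,k$. We first describe *nominal* sizes $\bar w$, measured in a *unit* specified below.

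The list begins with $K$ *base items*, each larger than $B/2$. We describe each base by the bin it opens. The *room* of a bin is $B$ minus the nominal size of its base.

**Sites.** An occurrence $e$ of class $j$ has five *left bins* of room $s_j$, namely $A_e$, $A'_e$ and three *decoys*. It also has two *right bins* $R_e,R'_e$ of room $s_j+8$.

The left bins of all occurrences of a variable form its *site*, and the right bins of all occurrences in a clause form its site. The variable sites come first, in order, followed by the clause sites, in order. Each site is divided into consecutive *groups*, and each group has a *demand*.

- A clause with $d$ occurrences has the group of all its bins $R_e$, with demand $d+1$. It is followed by the group of all its bins $R'_e$, with demand $2d-1$.
- A variable with positive occurrences $e_1,\dots,e_a$ and negative occurrences $f_1,\dots,f_b$ has the groups
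$$\{A_{e_1},A_{f_1}\},\quad \{A'_{e_i},A_{e_{i+1}}\}\ (1\le i<a),\quad \{A'_{f_i},A_{f_{i+1}}\}\ (1\le i<b),\quad \{A'_{e_a},A'_{f_b}\},$$
in this order, each with demand 1. They are followed by the group of all its decoys, with demand $3(a+b)$.

**Gates.** We insert further bins, called *gates*, which belong to $2k+1$ *heads*.

- The *left head $j$* has a gate before each variable site and after the last one. Its parameter is $\pi=s_j/2-1$.
- The *right head $j$* has a gate before each clause site and after the last one. Its parameter is $\pi=s_j+2$.
- The *final head* has a gate before each group and after the last one. Its parameter is $\pi=3$.

The gates of each head are marked, in order, with the letters of a string. The *type* of a gate is the pair formed by its head and its letter. Number the possible types $1,\dots,T$, and put $C=10s_1$ and $Q=C+1$.

A gate of type $t$ owns two items, its *keys*, each of size $\pi+Q^{t-T-1}$. Its room is twice this size. One unit equals $Q^{T+1}U$, and $B$ equals $C$ units plus $U$. All nominal sizes are therefore multiples of $U$.

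**Passes.** The bases are followed by passes $1,\dots,k$ and a final pass. The two keys of a gate are always consecutive in the list.

Pass $j$ has a *block* of seven items for each occurrence $e$ of class $j$, in the order of the class. The sizes are
$$s_j,\quad s_j-4,\quad s_j+4,\quad s_j,\quad s_j-4,\quad s_j-4,\quad s_j-4 .$$
Items of size $s_j$ are *tokens*, those of size $s_j-4$ are *left fillers*, and the item of size $s_j+4$ is the *right filler*.

Just before the block of $e$, we list the keys not yet listed of all gates of the left head $j$ that precede the variable site of $e$, in gate order. We do the same for the right head $j$ and the clause site of $e$. The remaining keys of these two heads end the pass. By Definition 2, the block of $e$ is the only block between the keys of the two gates of the left head $j$ that enclose its variable site. The same holds for the right head.

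The final pass starts with the keys of the first gate of the final head. For each group in turn, it then lists as many *plugs* of size 4 as the group demands, followed by the keys of the next gate.

**Actual sizes.** The vector $w$ equals $\bar w$, except that each decoy base is smaller by $\Delta$ and each plug is smaller by $2\Delta$. These amounts are absolute, not in units. Put $H=(\Delta+2)E$, and note that $H\le W$.

There are $7E$ plugs, so $\|w-\bar w\|_1=17\Delta E$. The nominal items fill the $K$ bins exactly. To see this, give each gate its keys, put one item of the block of $e$ into each bin of $e$ (the tokens into $A_e$ and $R_e$, the right filler into $R'_e$), and complete with seven plugs per occurrence. Hence $\sum_i\bar w_i=KB$, and $w$ can be packed into $K$ bins.

**Lemma 1:** *If the formula is satisfiable, then (Yes) holds.*

**Proof:** Take a satisfying assignment and select one true occurrence in each clause. For each occurrence $e$, make the following changes, which cost at most $\Delta+2$.

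| Occurrence | Change | First token | First left filler | Right filler | Second token |
|---|---|---|---|---|---|
| selected | raise the first token by $\Delta+1$ | $R_e$ | $A_e$ | $R'_e$ | $A'_e$ |
| false | raise the second token by $\Delta+1$ | $A_e$ | $A'_e$ | $R_e$ | $R'_e$ |
| true, not selected | raise the second token by $\Delta+1$ and the base of $A_e$ by 1 | $A'_e$ | $A_e$ | $R_e$ | $R'_e$ |

We claim that First Fit places the items as in the table, puts the last three left fillers into the decoys, and puts all keys into their own gates.

Argue by induction along the list. In pass $j$, every item has size at least $s_j/2-1\ge49$ units. It fits neither into a bin served earlier, which has less than 9 units free, nor into a bin of a later class, nor into a gate of the final head.

Raised tokens, right fillers and keys of the right head $j$ exceed $s_j$ units plus $\Delta$. They pass over all left bins and all gates of the left head $j$, and enter the first unserved right bin of class $j$ or gate of the right head $j$. Every other item enters the first unserved left bin of class $j$ or gate of the left head $j$. The only exception is the first token in the last row, which misses $A_e$ by 1. This proves the claim.

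Before the final pass, $A_e$ has nominal free space 4 if $e$ is true, and $A'_e$ has it otherwise; the other one has none. Decoys have free space 4. A right bin has free space 8 if it holds a token, and 4 otherwise. So the nominal free space of each group is four times its demand. The reduction of the plugs by $2\Delta$ compensates for the increases. Hence the final pass fills the groups and the gates in order, and no further bin is opened. ∎

### Analysis of an arbitrary perturbation

Run First Fit on some $w'\in(0,B]^n$. Call a bin *good* if its load exceeds $B-U/2$ and the sum of $|w'_i-\bar w_i|$ over its items is less than $U/4$. Its nominal load is a multiple of $U$, so it equals $B$. In Lemmas 2 to 5, sizes and free spaces are nominal.

**Lemma 2:** *(i) A good bin contains exactly one base. If this is the base of a gate, the other items are two keys of the type of that gate. Otherwise the bin contains no key.*

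*(ii) When a non-base item of size $y$ is put into a good bin, every earlier good bin has free space at most $y$.*

**Proof:** (i) Divide all sizes by $U$. Modulo $Q$, the capacity and the bases equal 1 and all other items equal 0. Two bases do not fit together, so there is exactly one.

The bin holds fewer than $Q$ other items. If $n_t$ of them are keys of type $t$, their total size is $\sum_t n_tQ^t$ modulo $Q^{T+1}$. The room is congruent to $2Q^t$ for a gate of type $t$, and to 0 for other bins. Comparing digits in base $Q$ determines all $n_t$. In a gate, the two keys take up the whole room.

(ii) Otherwise the free space is at least $y+U$. The errors of that bin and of the item add up to less than $U/2$, so the item would have fitted. ∎

The bases come first in the list, so the good bins appear in the order of their bases. We call a bin of the construction good if its base lies in a good bin. A gate is *on time* if it is good and the first key to enter it is one of its own.

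**Lemma 3:** *Let $G$ be a gate that is on time.*

*(a) Consider an item that is neither a base nor a key, is smaller than the room of $G$, and arrives before the keys of $G$. If it lies in a good bin, then this bin precedes $G$.*

*(b) Once the keys of $G$ have arrived, every good bin before $G$ has free space at most their size.*

**Proof:** In (a), the item is not in $G$ by Lemma 2(i). It is not in a later bin by Lemma 2(ii), because $G$ still holds only its base. For (b), apply Lemma 2(ii) to the first key entering $G$. ∎

Call a site *regular* if the following conditions hold:

- All its bins are good.
- The gates of its $k$ left or right heads that enclose it are on time, as are the gates of the final head that enclose its groups.
- Its plugs lie in good bins, as do its left fillers (for a variable) or its right fillers (for a clause).

A clause is *safe* if its site and the sites of all its variables are regular. An occurrence is safe if its clause is safe.

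**Lemma 4:** *At the start of the final pass, the following hold.*

*(i) Let $e$ be an occurrence with a regular variable site. Besides their bases, four of its left bins each hold one left filler of $e$, and the fifth holds one token of the same class. The first left filler is in $A_e$ if $A_e$ held no token when it arrived, and in $A'_e$ otherwise.*

*(ii) Let $e$ be safe. Besides their bases, one of $R_e,R'_e$ holds the right filler of $e$ and the other holds a token of $e$. If $R_e$ holds the token, it is the first token.*

*(iii) In each of these sites, the free space of every group is four times its demand.*

**Proof:** (i) We use induction on the class $j$ of $e$. Let $G,G'$ be the gates of the left head $j$ that enclose the site. A left filler is larger than their keys and smaller than their rooms. By Lemma 3(b) for $G$ and Lemma 3(a) for $G'$, the four left fillers of $e$ lie between these gates. By Lemma 2(i), they lie in the site. Bins of earlier classes there have free space at most 4 by induction, and bins of later classes are too small. So the four fillers lie in the five bins of $e$.

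By Lemma 3(b), each of the five bins receives an item before the keys of $G'$ have passed. This item is not a key. It is not a right filler or an item of an earlier pass, since these are too large. By Lemma 3(a) for $G$, it is not a left filler of an earlier block. Each bin can hold only one token or filler of class $j$, so the fifth bin holds a token. Nothing else fits before the final pass. The position of the first filler follows from Lemma 2(ii), since $s_j-4<s_j$.

(ii) Argue in the same way with the gates $G,G'$ of the right head $j$. The right filler is larger than their keys and smaller than their rooms. Bins of earlier classes in the site have free space at most 8 by induction, so the filler lies in $R_e$ or $R'_e$.

The other bin has room $s_j+8$, so it must also receive an item before the keys of $G'$ have passed. All tokens and fillers of class $j$ are smaller than the room of $G$. By Lemma 3(a), this item belongs to the block of $e$, and by (i) it is a token. A token in $R_e$ must have arrived before the right filler, by Lemma 2(ii), so it is the first token.

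(iii) Apply Lemma 3 to the gates of the final head that enclose the group. All plugs listed for the group enter it, and no earlier plug does. After the keys of the second gate, each bin of the group has free space less than 4. These free spaces are multiples of 4, so they are zero. ∎

Call a safe occurrence $e$ *corrupted* if $A_e$ holds a token from an earlier block.

**Lemma 5:** *Some assignment satisfies every safe clause that has no corrupted occurrence.*

**Proof:** Say that a left bin has a *hole* if it holds a left filler. In a regular variable site, Lemma 4 shows that at least one of $A_e,A'_e$ has a hole for each $e$, and that each group of demand 1 has exactly one hole.

Thus a hole in $A_{e_{i+1}}$ excludes a hole in $A'_{e_i}$ and forces one in $A_{e_i}$. The same holds for the negative occurrences. Since $A_{e_1}$ and $A_{f_1}$ form one group, the bins $A_e$ with holes all belong to occurrences of one sign. Choose the value of the variable that makes these occurrences true.

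Consider a safe clause with $d$ occurrences. Its first group has free space $4(d+1)$, so some $R_e$ holds a token, which is the first token of $e$. If $e$ is not corrupted, then $A_e$ holds no token when the first left filler arrives. So $A_e$ has a hole, and $e$ is true. ∎

**Proof of Proposition 1:** Take $k$ and $\gamma$ from Proposition 2. Put $U=\Delta^2$, and mark the gates with the strings of Fact 1 for $\eta=1/\Delta$. Then $B$ depends only on $k$ and $\Delta$. The constants in $O(\cdot)$ below depend only on $k$. In particular, $K=O(E)$.

Suppose that (No) fails, as witnessed by $w'$. We show that some assignment violates only $O(E/\Delta)$ clauses. For a large enough constant $\Delta$, this is fewer than $\gamma E$, and the result follows from Lemma 1.

*Few items lie outside good bins.* We have $\varepsilon W\le K$, so $D:=\|w'-\bar w\|_1=O(\Delta E)$. The total unused space is at most $(1+\varepsilon)KB-(KB-D)=K+D$. Hence the number $b$ of bins that are not good satisfies
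$$b\le 4D/U+2(K+D)/U=O(E/\Delta).$$
At least $K-D/B$ bins are used, so at least $K-D/B-b$ are good. The items outside good bins therefore have total nominal size at most $D+bB$. Every item has nominal size at least $B/Q$, so there are $O(E/\Delta)$ such items.

*Few gates are not on time.* Fix a head with $N$ gates. For a good gate $i$, let $\tau(i)$ be the gate that owns the first key entering $i$. By Lemma 2(i), gates $i$ and $\tau(i)$ have the same head and the same letter.

Every key of this head is smaller than the room of every gate of this head. By Lemma 2(ii), $\tau$ is therefore non-decreasing. It takes each value at most twice. Fact 1 shows that $\tau(i)\ne i$ for at most $2N/\Delta$ good gates. It follows that $O(E/\Delta)$ sites are not regular, and that $O(E/\Delta)$ occurrences are not safe.

*Few occurrences are corrupted.* Let $e$ be safe. By Lemma 4(i), two of its decoys hold left fillers that arrive after both its tokens. When the tokens arrive, these decoys hold only their bases.

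Suppose that a token $i$ of $e$ is placed beyond such a decoy, with base $i'$. Then $w'_i+w'_{i'}>B$, whereas $w_i+w_{i'}=B-\Delta$. So this pair of items contributes more than $\Delta$ to $\|w-w'\|_1$.

One token of $e$ is in a right bin, so the items of $e$ contribute at least $\Delta$. Call $e$ *costly* if both its tokens are placed beyond its decoys. There are then two disjoint pairs, which contribute at least $2\Delta$. Therefore
$$\Delta\,(\#\text{safe}+\#\text{costly})\le H+\varepsilon W\le(\Delta+2)E+K,$$
and $O(E/\Delta)$ occurrences are costly.

If $e$ is corrupted, then $A_e$ holds a token of an earlier occurrence $f$ of the same class. This token lies beyond the decoys of $f$. If $f$ is safe, its other token lies in a right bin, so $f$ is costly. Each $f$ has only two tokens, so $O(E/\Delta)$ occurrences are corrupted. Lemma 5 now gives the required assignment. ∎

## 3. HARDNESS RESULTS OF ORDERED FORMULAS

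We know of no published proof of Proposition 2, so we derive it from standard tools. The scheme is the proof composition of Arora and Safra (1998) and Arora *et al.* (1998), with the expander replacement of Papadimitriou and Yannakakis (1991). The observation that such replacement can preserve monotonicity is due to Dvir and Wigderson (2010); see also Dujmović *et al.* (2016). Dinur and Meir (2011) constructed PCPs on graphs with a different, linear, structure.

A directed multigraph with ordered vertices is *$k$-monotone* if its arcs are partitioned into $k$ classes as follows. Any two arcs of a class have different tails and different heads, and the tails are in the same order as the heads.

A *constraint graph of complexity $\ell$* has no isolated vertices, takes labels of at most $\ell$ bits on its vertices, and has a constraint on each arc given by a circuit of size at most $\ell$. Let $\operatorname{unsat}(G)$ be the least fraction of arcs violated by a labeling.

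**Fact 2** (Bourgain and Yehudayoff, 2013)**:** *For a constant $d_0$ and every $N$, one can construct in time polynomial in $N$ a $d_0$-monotone graph $X_N$ on $N$ vertices in which every set $S$ with $|S|\le N/2$ is joined to its complement by at least $|S|$ arcs.*

The expansion constant is brought to 1 by repeating arcs, and a path is used for small $N$. Consequently, if a labeling of $X_N$ gives different labels to the ends of $Z$ arcs, then at most $2Z$ vertices differ from the most frequent label.

**Fact 3** (Dinur, 2007; see also Ben-Sasson *et al.*, 2006)**:** *For a constant $\delta_0>0$, a polynomial algorithm turns a circuit $\Phi$ into a list of constraints, each on three bits taken from the inputs and from auxiliary variables. Every accepted input has an extension satisfying all constraints. If an input is at relative distance at least $\delta$ from all accepted inputs, every extension violates at least a $\delta_0\delta$ fraction.*

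**Fact 4** (Arora *et al.*, 1998)**:** *There are constants $\alpha\ge10$ and $\delta_1>0$ with the following property. Let $p\ge\alpha d^3$ be prime, let $F:\mathbb F_p^m\to\mathbb F_p$, and let $g_{x,y}$ be univariate polynomials of degree at most $d$. Suppose that $g_{x,y}(t)\ne F(x+ty)$ for at most a $\delta_1$ fraction of the triples $(x,y,t)$. Then $F$ differs from some polynomial of total degree at most $d$ on at most $1/100$ of the points.*

We also use a binary linear code Enc that has polynomial-time encoding and relative distance at least a constant $\delta_2>0$ (Justesen, 1972).

An *$L$-frame* consists of integers $m\ge2$ and $d\ge1$, a prime $p\ge\alpha d^3$, and points $z_1,\dots,z_L\in\mathbb F_p^m$. We require that every string in $\{0,1\}^L$ equals $(P(z_1),\dots,P(z_L))$ for some homogeneous polynomial $P$ of degree $d$. If $P$ has degree at most $d$, the coefficient of $t^d$ in $P(x+tz)$ is the value at $z$ of the degree-$d$ part of $P$. It does not depend on $x$, so bits can be read from any translate of a fixed line.

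**Lemma 6:** *There is a polynomial $L(\ell)$ with the following property. From a $k$-monotone constraint graph $G$ of complexity $\ell$ and an $L(\ell)$-frame, one can construct an $O(k)$-monotone constraint graph $G'$ of complexity $p^{O(1)}$, in time polynomial in the size of $G$, $\ell$ and $(mp)^m$. If $G$ is satisfiable, so is $G'$. Moreover, $\operatorname{unsat}(G')\ge c_k\operatorname{unsat}(G)$, where $c_k>0$ depends only on $k$.*

**Proof:** Constants in the estimates below may depend on $k$.

*Step 1: a test invariant under translation.* Pad labels and circuit descriptions to a common length. Let $\Phi$ accept the triples $(\mathrm{Enc}(a),\mathrm{Enc}(b),\mathrm{Enc}(c))$ in which the circuit $c$ accepts the labels $a,b$. Let $\mathcal R$ be the list given by Fact 3, which is the same for all arcs. Let $L(\ell)$ bound the number of its variables.

Associate a *table* $\mathbb F_p^m\to\mathbb F_p$ with each vertex and each arc of $G$. The intended table of a vertex is a homogeneous polynomial representing the encoding of its label. The intended table of an arc represents the auxiliary variables. The encoded circuit of an arc is known and needs no table.

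A *seed* $\sigma=(r,y_0)$ consists of $r\in\mathcal R$ and $y_0\in\mathbb F_p^m$. Let $y_1,y_2,y_3$ be the points of the frame that represent the three variables of $r$, using $z_1$ for a known bit. A *query* is a pair $i=(\lambda,t)\in\{0,1,2,3\}\times\mathbb F_p$, and its offset is $h(\sigma,i)=ty_\lambda$.

For a seed $\sigma$, an arc $e$ and a point $x$, a *claim* consists of twelve polynomials of degree at most $d$. They purport to be the restrictions of the tables of $e$, of its tail and of its head to the four lines $x+ty_\lambda$. The claim is *accepting* if $r$ is satisfied by the known bits and the appropriate coefficients of $t^d$, where nonzero values are read as 1. It *fails at* $i$ if it is not accepting or disagrees with one of the three tables at the query $i$. If $G$ is satisfiable, the intended tables and claims never fail.

Now fix arbitrary tables and claims. Replace each table by a nearest polynomial of degree at most $d$, and read bits from its degree-$d$ part at $z_1,\dots,z_L$. Label each vertex according to a nearest codeword of Enc. We show that if this labeling violates $e$, the claim for $e$ fails at $i$ for a constant fraction of the triples $(\sigma,x,i)$.

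If one of the three tables differs from its polynomial on more than $1/100$ of the points, Fact 4, applied for each $r$, gives a fraction at least $\delta_1/4$.

Otherwise, note that the bits read, together with the encoded circuit of $e$, are at relative distance at least $\delta_2/6$ from every input accepted by $\Phi$. So the bits read violate at least a $\delta_0\delta_2/6$ fraction of $\mathcal R$. Fix a violated $r$. By Markov's inequality, for at least $7/10$ of the points $x$, each of the at most three restrictions used for $r$ differs from its polynomial on at most $1/10$ of the line.

For such an $x$, an accepting claim contains a polynomial with a wrong coefficient of $t^d$. That polynomial disagrees with the table on at least a fraction $1-d/p-1/10\ge1/2$ of its line. This again gives a constant fraction of failures.

*Step 2: a periodic constraint graph.* Let $J$ be the set of pairs $(\sigma,i)$, ordered lexicographically. Order the tables by listing first the vertices of $G$ and then its arcs, by class and then by tail.

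Define a graph $\Gamma$ with vertices $(j,\tau)$, for $j\in J$ and each table $\tau$, followed by vertices $(\sigma,i,e)$. Order each kind lexicographically. Its arcs carry *shifts* in $\mathbb F_p^m$:

1. $(j,\tau)\to(j',\tau)$ with shift 0, for each arc $jj'$ of $X_{|J|}$.
2. $(\sigma,i,e)\to(\sigma,i',e)$ with shift 0, for each arc $ii'$ of $X_{4p}$.
3. $(\sigma,i,e)\to((\sigma,i),\tau)$ with shift $h(\sigma,i)$, for each of the three tables $\tau$ of $e$.

The first two kinds form $d_0$ monotone classes each. The third forms $3k$ classes, according to the class of $e$ and the role of $\tau$.

Let $G_1$ have vertex set $V(\Gamma)\times\mathbb F_p^m$. For each arc $qq'$ of $\Gamma$ with shift $h$ and each $x$, it has the arc $(q,x)\to(q',x+h)$. The label of $((j,\tau),x)$ is read as a value of $\tau$ at $x$. The label of $((\sigma,i,e),x)$ is read as a claim for $(\sigma,e,x)$. Arcs of kinds 1 and 2 require equal labels. Arcs of kind 3 require an accepting claim that agrees with the value at the query $i$. The complexity is $p^{O(1)}$, and satisfiability is preserved.

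Suppose that a labeling violates $Z$ arcs of $G_1$. Define tables and claims by taking the most frequent label in each copy of an expander. At most $2Z$ vertices deviate from these labels.

Each failing quadruple $(\sigma,e,x,i)$ involves a violated arc of kind 3 or a deviating vertex. A vertex is involved in at most $2k$ quadruples, so there are $O(Z)$ failures. The number of arcs of $G_1$ is at most a constant times the number of quadruples. Step 1 gives $\operatorname{unsat}(G)=O(\operatorname{unsat}(G_1))$.

*Step 3: unrolling.* Translations of $\mathbb F_p^m$ are not monotone, but translations of $\mathbb Z^m$ preserve the lexicographic order. Represent the shifts in $\{0,\dots,p-1\}^m$. Put $N_0=mp(m+2)$ and $N=N_0+p(m+2)$, and let
$$I=\{0,\dots,m\}^m,\qquad Y_0=\{0,\dots,N_0-1\}^m,\qquad Y=\{0,\dots,N-1\}^m .$$
Since $(1+1/m)^m<3$, we have $|I|\le3m^m$ and $|Y|\le3|Y_0|$.

The vertex set of $G'$ is $I\times V(\Gamma)\times Y$, ordered lexicographically. Whenever both ends exist, it has the following arcs:

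- $(u,q,z)\to(u,q',z+h)$ for each arc $qq'$ of $\Gamma$ with shift $h$, carrying the constraint of $G_1$ for $x=z\bmod p$.
- $(u,q,z)\to(u,q,z+pu)$, requiring equality.
- $(u,q,z)\to(u',q,z)$ for each arc $uu'$ of $X_{|I|}$, requiring equality.

This adds $d_0+1$ monotone classes to those of $\Gamma$. A satisfying labeling of $G_1$ extends periodically to $G'$.

Suppose that a labeling violates $Z$ arcs of $G'$. Let $F(q,z)$ be the most frequent label of $(u,q,z)$ over $u\in I$. Call an arc *spoiled* if it is violated or one of its ends deviates from $F$. There are $O(Z)$ spoiled arcs.

Choose $z_0\in Y_0$ and $u\in\{1,\dots,m\}^m$ uniformly and independently. For $x\in\mathbb F_p^m$, let $[x]$ be its representative in $z_0+\{0,\dots,p-1\}^m$. Label the vertex $(q,x)$ of $G_1$ by $F(q,[x]+pu)$.

Take a uniformly random arc $(q,x)\to(q',x+h)$ of $G_1$, and put $z=[x]$. Then $z+h=[x+h]+p\kappa$ for some $\kappa\in\{0,1\}^m$. Put $v=u-\kappa\in I$. The chosen arc is satisfied unless one of the following arcs of $G'$ is spoiled:
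$$(u,q,z)\to(u,q',z+h),\qquad (u,q,z)\to(u,q,z+pu),\qquad (v,q',z+h)\to(v,q',z+h+pv).$$
All three exist, by the choice of $N$.

Given the arc $qq'$, the point $z$ takes each value with probability at most $1/|Y_0|$. Given also $z_0$ and $x$, each of $u$ and $v$ takes each value with probability at most $m^{-m}$. The degrees of $\Gamma$ are bounded. So a fixed arc of $G'$ is among the three with probability $O(1/M)$, where $M$ is $|I||Y|$ times the number of arcs of $\Gamma$. Since $G'$ has $O(M)$ arcs, $\operatorname{unsat}(G_1)=O(\operatorname{unsat}(G'))$. ∎

**Proof of Proposition 2:** We use two kinds of frames.

For the first, take $L\ge16$ without loss of generality, and put $g=\lceil\log_2L\rceil$, $m=1+\lceil\log L/\log g\rceil$ and $d=(m-1)(g-1)$. Choose a prime $p\ge\alpha d^3$ with $p=O(d^3)$, and choose the $z_i$ in $\{1\}\times\{0,\dots,g-1\}^{m-1}$. Interpolation followed by homogenization shows that this is a frame. Here $p=(\log L)^{O(1)}$ and $(mp)^m=L^{O(1)}$.

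For the second, take $d=1$, $m=L$, a constant prime $p\ge\alpha$, and the unit vectors.

A SAT instance of size $n$ is a constraint graph with one arc and complexity $n^{O(1)}$, whose unsat value is 0 or 1. Apply Lemma 6 twice with the first frame. The complexity becomes $(\log\log n)^{O(1)}$. Apply it once more with the second frame, for which $(mp)^m=2^{(\log\log n)^{O(1)}}$. In polynomial time we obtain a graph with a constant label set, constantly many monotone classes and a constant gap. We may assume that there are at least two labels.

Introduce a variable $\xi_{v,a}$ for each vertex $v$ and label $a$, ordered lexicographically. Take the following clauses:

- $\bigvee_a\xi_{v,a}$ for each vertex $v$.
- $\neg\xi_{v,a}\vee\neg\xi_{v,b}$ for each vertex $v$ and labels $a\ne b$.
- $\neg\xi_{u,a}\vee\neg\xi_{v,b}$ for each arc $uv$ and each pair $(a,b)$ that it forbids.

The *kind* of a clause records which of these forms it has, its labels and, in the last case, the class of the arc. Order the clauses by kind and then by vertex or tail. Classify the occurrences by the kind of their clause and their position in it. The formula is then $k$-ordered for a constant $k$.

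Satisfiability is preserved. Conversely, given an assignment, label each $v$ by some $a$ with $\xi_{v,a}$ true, if there is one. Every violated arc yields a violated clause belonging to that arc or to one of its ends. Degrees are bounded and $E$ is linear in the number of arcs, so the gap remains constant. ∎

## 4. APPROXIMATION RESULTS AND OTHER ALGORITHMS

The reduction depends on the fact that First Fit remembers the order of its bins. The following simple observation shows what happens for rules that do not.

**Proposition 3:** *For integer sizes, IBPN can be solved in time $n^{O(B)}$. So can IBPN against Best Fit, Worst Fit, First Fit Decreasing and Best Fit Decreasing.*

**Proof:** For Best Fit and Worst Fit, the multiset of bin loads after a step is determined by the previous multiset and the size of the item. There are at most $(n+1)^B$ such multisets. Build a layered graph with these multisets as nodes. At step $i$, each choice of $w'_i$ gives an arc of cost $|w_i-w'_i|$. A shortest path ending with at most $K$ bins is an optimal solution. For IBPN, allow every feasible placement of the item.

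The two decreasing rules depend only on the multiset of sizes. Enumerate these multisets and run the rule on each. The cheapest vector with a given multiset is found by matching the sizes in sorted order. ∎

First Fit uses at most 1.7 times the optimal number of bins (Dósa and Sgall, 2013), and the optimum of IBPN is at most $\beta_{FF}$. For a fixed capacity, Proposition 3 therefore gives in polynomial time a vector of cost at most $\beta_{FF}$ with $FF(w')\le1.7K$. By Proposition 1, the factor 1.7 cannot be replaced by $1+\varepsilon$ unless P = NP.

When the capacity is unbounded, the same construction gives a much larger gap in the cost.

**Proposition 4:** *Let $B$ be part of the input, written in binary, and let at most $K$ bins be allowed. For every positive integer $c$, it is NP-hard to approximate IBPN$_{FF}$ within a factor $2^{n^c}$.*

**Proof:** Take any CNF formula with nonempty clauses, and add the clause $\xi\vee\neg\xi$ for each variable $\xi$. Put each occurrence in its own class, so that $k=E$. Apply the construction of Section 2 with a different letter for each gate, $\Delta=1$ and $U=200E\cdot2^{n^c}$. The number $n$ of items does not depend on $U$, and all sizes have polynomially many bits.

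If the formula is satisfiable, Lemma 1 gives $\beta_{FF}\le3E$. Conversely, suppose that $\|w-w'\|_1\le U/8$ and $FF(w')\le K$. Then $\|w'-\bar w\|_1\le U/8+17E<U/4$, and the total unused space is less than $U/4$. So every bin is good.

Every gate is on time, because no other gate has its type. Every clause is therefore safe. No occurrence is corrupted, because each class has only one block. By Lemma 5, the formula is satisfiable. Thus an unsatisfiable formula gives $\beta_{FF}>U/8>2^{n^c}\cdot3E$. ∎

## 5. CONCLUSIONS

We have shown that, under the $L_1$-norm and for a suitable fixed capacity, the inverse bin-packing number problem against First Fit admits neither a multiplicative nor an additive approximation scheme unless P = NP. This remains true with a small fraction of extra bins. At the same capacity the ordinary inverse problem is polynomial, so prescribing a simple heuristic can make an inverse problem harder.

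Several questions remain. Our capacity is very large, and the smallest capacity for which the problem is hard is unknown. The reduction raises item sizes, so it does not cover the variant in which sizes may only be lowered. We also do not know whether a constant approximation ratio is possible for a fixed capacity, or where between $1+\varepsilon$ and 1.7 the best achievable factor on the number of bins lies.
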